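# A Tight Second Order Cone Bound for Dynamic Pricing of Substitutes on Parallel Resources with Linear Demand

Claude

*Autonomous unpublished manuscript*

Under linear independent demand, the affine approximate linear program (ALP) for network dynamic pricing reduces to a compact second order cone program (SOCP). We ask how accurately a compact SOCP can estimate the optimal revenue once products compete for customers. We consider parallel resources (each product uses one resource) with arbitrary capacities. Inverse demand is linear and time-varying, with a nonnegative slope matrix and strictly concave revenue. In this setting the ALP is NP-hard to solve. Nevertheless, a compact SOCP overestimates the optimal revenue by a factor of at most 4/3, and its solution gives a pricing policy that earns at least 3/4 of the optimum. The best earlier guarantee we know of for arbitrary capacities is 1/2. Over this demand class, 4/3 is also the exact worst-case ratio of the affine ALP. Moreover, no polynomial-size SOCP relaxation has a smaller ratio if its constraints are independent of the scale of prices in each period.

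*Key words:* dynamic pricing, cross-price effects, approximate linear programs, second order cone programs, extended formulations

## 1. Introduction

The dynamic program for pricing several perishable resources (Gallego and van Ryzin 1997) is usually too large to solve. Adelman (2007) proposed, for capacity control, to restrict the value function to be affine in the remaining capacities. The resulting approximate linear program (ALP) gives an upper bound on revenue and has a compact reformulation (Tong and Topaloglu 2014, Vossen and Zhang 2015). Ke et al. (2019) carried this approach over to pricing. They showed that under linear independent demand the affine ALP is a compact second order cone program (SOCP). They also reported that they could not obtain such a reduction when demand has cross-price effects.

In that work the SOCP is a faster way to solve the ALP. We look at it as an estimate of revenue in its own right. *How accurate can a compact SOCP be when products compete, and is the ALP any more accurate?* To isolate the effect of competition, we let each product use a single resource. This is the parallel-flight pricing problem (Zhang and Cooper 2009, Dong et al. 2009, Su et al. 2026). Demand is linear and may vary over time, revenue is strictly concave, and selling more of one product never raises the price that another can command.

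We obtain four results.

1. The exact reduction sought by Ke et al. (2019) does not exist. Computing the affine bound is NP-hard, and no polynomial-size semidefinite program with the demand data entering linearly in its objective represents it (Proposition 1).
2. A compact SOCP gives an upper bound on revenue, and a simple policy earns at least 3/4 of that bound (Propositions 2 and 3).
3. The worst-case ratio of the affine bound to the optimal revenue is exactly 4/3, the same as for the SOCP (Proposition 4).
4. No polynomial-size SOCP relaxation has a smaller worst-case ratio, provided its constraints do not depend on the scale of prices in each period (Proposition 5). This needs no complexity assumption.

For pricing substitutes with time-varying demand and arbitrary capacities, the best earlier guarantee we know of is 1/2 (Ma et al. 2021). It corresponds to the guarantee $1/(1+L)$ for products that use up to $L$ resources (Ma et al. 2020, Ma et al. 2024). No analysis against the deterministic bound can improve on 1/2, even for linear demand (see Section 4.1). Guarantees that approach one are available for large capacities (e.g., Alaei 2014), so our improvement matters when some capacities are small.

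A related literature beats 1/2 against the optimal online policy in other allocation models. For online matching, the ratio was raised to 0.51 by Papadimitriou et al. (2021), to $1-1/e$ by Braverman et al. (2022), and to 0.678 by Braverman et al. (2025). Sun et al. (2025) obtain $0.5+\Omega(1)$ for submodular valuations, and Oliveira et al. (2026) treat divisible items. We borrow two devices: scaling down a fractional plan, as in Alaei (2014), and discarding units to preserve negative correlation, as in Braverman et al. (2022). Our contribution is to show that, under linear demand, the cone constraint of Ke et al. (2019) pays for exactly the variance that these devices leave behind.

That constraint is a perspective constraint in the sense of Frangioni and Gentile (2006); see Wei et al. (2022) for general quadratic functions with indicator variables. Kunnumkal and Talluri (2019) study the intractability of ALPs for capacity control under logit choice. Our exact lower bound uses a theorem of Lee et al. (2015). Our approximate lower bound adapts the random restriction method of Chan et al. (2016) and the local distributions of Fernandez de la Vega and Kenyon-Mathieu (2007) and Ghosh and Tulsiani (2018). It also uses the idea that low-dimensional cones are nearly polyhedral (Ben-Tal and Nemirovski 2001).

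Section 2 sets up the model, and Section 3 rules out an exact reduction. Section 4 presents the SOCP and the policy. Section 5 shows that the factor 4/3 is tight, and Section 6 lists open questions. The longest proof is in the Appendix.

## 2. Problem Formulation

A firm has $m$ resources with integer capacities $c_i\ge 1$. It sells $n$ products over $T$ periods, with at most one sale in each period. The resources are *parallel*: each product uses one unit of exactly one resource, although a resource may support many products. Let $A$ be the resource-product incidence matrix, and let $N_i$ be the set of products on resource $i$.

We take sale probabilities as the decisions. To sell with probabilities $\lambda\ge0$ in period $t$, the firm closes each product with $\lambda_j=0$ and charges $(p_t-Q_t\lambda)_j$ for each other product $j$. The expected revenue and the set of decisions with nonnegative prices are

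$$R_t(\lambda)=p_t^\top\lambda-\lambda^\top Q_t\lambda,\qquad \Lambda_t=\{\lambda\ge0:\ (p_t-Q_t\lambda)_j\ge0\text{ whenever }\lambda_j>0\}.$$

In state $x$, the firm chooses from the set $\Lambda_t(x)$ of those $\lambda\in\Lambda_t$ that vanish on $N_i$ whenever $x_i=0$. The following assumption is in force throughout.

**Assumption 1.** *For each $t$, the entries of $p_t$ and $Q_t$ are nonnegative, $Q_t+Q_t^\top$ is positive definite, and $\sum_j\lambda_j\le1$ for all $\lambda\in\Lambda_t$.*

Every $\lambda\in\Lambda_t$ satisfies $\lambda_j\le p_{t,j}/(Q_t)_{jj}$, which gives an easy way to check the last condition. In particular, a product with $p_{t,j}=0$ has no demand in period $t$.

Diagonal $Q_t$ is the independent demand model of Ke et al. (2019). The assumption also covers the usual *gross substitutes* model $\lambda=\alpha_t-B_tr$, where $r$ is the price vector, $\alpha_t\geq 0$, the off-diagonal entries of $B_t$ are nonpositive, and $B_t+B_t^\top$ is positive definite. Such a $B_t$ is a nonsingular M-matrix, so $Q_t=B_t^{-1}$ and $p_t=Q_t\alpha_t$ are nonnegative.

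Let $v^*$ be the optimal expected revenue. The state spaces are $\mathcal X_1=\{c\}$ and $\mathcal X_t=\{x\in\mathbb Z^m_+:x\le c\}$ for $t>1$. With $\theta_{T+1}=0$ and $V_{T+1}=0$, the affine ALP is

$$
\begin{aligned}
(\mathbf P)^A\qquad \inf_{\theta,V}\quad&\theta_1+V_1^\top c\\
\text{s.t.}\quad&\theta_t+V_t^\top x\ge R_t(\lambda)+\theta_{t+1}+V_{t+1}^\top(x-A\lambda),\qquad\forall t,\ x\in\mathcal X_t,\ \lambda\in\Lambda_t(x).
\end{aligned}
$$

Its dual chooses, separately for each period, the distribution of a random state $X_t\in\mathcal X_t$ and a random decision $L_t\in\Lambda_t(X_t)$:

$$
(\mathbf D)^A\qquad z^A=\max\ \sum_t\mathbb E R_t(L_t)\qquad\text{s.t.}\quad \mathbb EX_{t+1}=\mathbb EX_t-A\,\mathbb EL_t,\quad\forall t<T .
$$

The state and decision sets are compact, so the two values agree by the minimax theorem; see also Ke et al. (2019, Proposition 1). We work only with $(\mathbf D)^A$. Every policy gives a feasible solution, so $v^*\le z^A$.

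## 3. Impossibility of an Exact Compact Formulation

Fix $A$, $c$ and $T$. An *exact semidefinite formulation of size $D$* maximizes a linear objective over a fixed affine section of the cone of $D\times D$ positive semidefinite matrices. The objective coefficients depend linearly on the data $(p_t,Q_t)_t$. The maximum must be attained and equal $z^A$ for all gross substitutes data. For independent demand, the SOCP of Ke et al. (2019) has this form.

**Proposition 1.** *(i) Computing $z^A$ is NP-hard, and so is approximating it within some constant factor greater than one. This holds for unit capacities and gross substitutes in which each product has at most one substitute.*

*(ii) For each even $m$, there is a system with $m$ parallel unit-capacity resources, $m^2$ products and $2m+1$ periods for which every exact semidefinite formulation has size $2^{\Omega(m^{2/13})}$.*

*Proof.* Take a graph with $m$ vertices, none of them isolated, with edge set $E$ and weights $\omega_e>0$. Each vertex $i$ is a unit-capacity resource. It supports one local product and one product for each incident edge. Let $a_i=2\sum_{e\ni i}\omega_e$.

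In periods $2i-1$ and $2i$, only the local product of $i$ has demand. The two revenue functions are $\frac83a_i\lambda(1-\lambda)$ and $3a_i\lambda(1-\lambda)$. In the last period, the two products of edge $e=\{i,k\}$ earn

$$3\omega_e\left[2(u_1+u_2)-u_1^2-u_1u_2-u_2^2\right],\qquad u=4|E|\lambda .$$

A product without demand in a period gets intercept zero, diagonal slope $\sum_e\omega_e$ and no cross effects. These data are linear in $\omega$, satisfy Assumption 1, and describe gross substitutes.

The best revenue on edge $e$ is $0$, $3\omega_e$ or $4\omega_e$ when zero, one or two of its endpoints are available. Hence the best last-period revenue in state $x$ is $\sum_ia_ix_i+\operatorname{cut}_\omega(x)$, where $\operatorname{cut}_\omega(x)$ is the weight of the edges with $x_i\ne x_k$. We claim that

$$z^A=6\sum_e\omega_e+\max_{x\in\{0,1\}^m}\operatorname{cut}_\omega(x).\tag{1}$$

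For $x_i\in\{0,1\}$ and $0\le\lambda\le x_i$, completing squares gives

$$\tfrac83\lambda(1-\lambda)\le\tfrac43\lambda+\tfrac16x_i,\qquad 3\lambda(1-\lambda)\le\lambda+\tfrac13x_i .\tag{2}$$

Equality holds at $\lambda=x_i/4$ and $\lambda=x_i/3$, respectively. In a feasible solution of $(\mathbf D)^A$, let $y'$ and $y''$ be the expected stock of resource $i$ after periods $2i-1$ and $2i$. By (2), the revenue of these two periods plus $a_iy''$ is at most

$$a_i\left[\tfrac43(1-y')+\tfrac16+(y'-y'')+\tfrac13y'+y''\right]=\tfrac32a_i .$$

Summing over $i$ shows that $z^A$ is at most the right side of (1). The equality cases of (2) give $y''=1/2$. The last state may then be a maximum cut or its complement with equal probability, which attains (1).

For unit weights, the maximum cut is at least $|E|/2$, so $z^A$ is at most 13 times the maximum cut. Part (i) follows because approximating the maximum cut within some constant factor is NP-hard (Håstad 2001).

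For part (ii), take the complete graph, and let $\mathrm{CUT}_m\subset\mathbb R^E$ be the convex hull of its cut vectors. By (1), a formulation of size $D$ has an affine image $K$ such that $\max_{\rho\in K}\omega^\top\rho$ is the maximum cut weight for every $\omega>0$. Hence $K\subseteq P:=\mathrm{CUT}_m-\mathbb R^E_+$. Each vertex of $P$ is the unique maximizer over $P$ of some $\omega>0$, so it lies in $K$. Therefore $P=K-\mathbb R_+^E$, and $P$ has a semidefinite representation of size $D+O(m^2)$.

Name the vertices $1,\dots,m/2$ and $1',\dots,(m/2)'$. Intersect $P$ with the equations $\rho_{ii'}=1$ for all $i$ and $\rho_{ij}+\rho_{ij'}=1$ for all $i<j$. Let $\rho$ be in this intersection, with $\rho\le\bar\rho\in\mathrm{CUT}_m$. Every cut in a convex representation of $\bar\rho$ separates each $j$ from $j'$. Thus $\bar\rho_{ij}+\bar\rho_{ij'}=1$, which forces $\rho_{ij}=\bar\rho_{ij}$. Conversely, every cut of the unprimed vertices extends to such a point. So the intersection projects onto $\mathrm{CUT}_{m/2}$. Lee et al. (2015, Corollary 1.2) prove that every semidefinite representation of $\mathrm{CUT}_k$ has size $2^{\Omega(k^{2/13})}$, which gives (ii). ■

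## 4. A Compact Bound and a Pricing Policy

Section 4.1 relaxes $(\mathbf D)^A$ to a compact SOCP. Section 4.2 turns any feasible solution of this SOCP into a policy.

### 4.1 The Second Order Cone Program

Let $\delta_t\in\mathbb R^n$ denote expected sales in period $t$. Write $\delta_t^i$ and $Q_t^i$ for the subvector and principal submatrix indexed by $N_i$. Consider

$$
\begin{aligned}
(\mathbf C)\qquad z^C=\max_{\delta,\sigma,s,y,z\ge0}\quad&\sum_t\left(p_t^\top\delta_t-\sigma_t\right)\\
\text{s.t.}\quad&y_1=c,\qquad y_{t+1}=y_t-A\delta_t,&&\forall t,&&(3)\\
&\delta_t^\top Q_t\delta_t\le\sigma_t,&&\forall t,&&(4)\\
&\textstyle\sum_i s_{t,i}\le\sigma_t,&&\forall t,&&(5)\\
&(\delta_t^i)^\top Q_t^i\delta_t^i\le s_{t,i}z_{t,i},\qquad z_{t,i}\le\min\{1,y_{t,i}\},&&\forall t,i.&&(6)
\end{aligned}
$$

This SOCP has $O(T(m+n))$ variables and constraints. The variable $\sigma_t$ stands for the revenue given up through price reductions, and the program bounds it from below in two ways. Constraint (4) accounts for competition but ignores stockouts. Constraints (5)–(6) account for stockouts, as in Ke et al. (2019), but ignore competition between resources.

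**Proposition 2.** $v^*\le z^A\le z^C$.

*Proof.* Given a feasible solution of $(\mathbf D)^A$, set

$$\delta_t=\mathbb EL_t,\qquad \sigma_t=\mathbb E[L_t^\top Q_tL_t],\qquad s_{t,i}=\mathbb E[(L_t^i)^\top Q_t^iL_t^i],\qquad z_{t,i}=\Pr(X_{t,i}\ge1),$$

and define $y$ by (3). Then $y_t=\mathbb EX_t$ for $t\le T$, so $z_{t,i}\le\min\{1,y_{t,i}\}$. Also $y_{T+1}\ge0$ because $AL_T\le X_T$.

Constraint (4) is Jensen's inequality. Constraint (5) holds because $Q_t$ and $L_t$ are nonnegative. Since $L_t^i=0$ unless $X_{t,i}\ge1$, Jensen's inequality conditional on that event gives the cone constraint in (6). The objective term for period $t$ equals $\mathbb ER_t(L_t)$. ■

Without (5)–(6), program $(\mathbf C)$ is the deterministic formulation, which can be off by a factor of two. To see this, take one unit of one resource. Give it many periods with revenue $\lambda(1-\lambda)$ and a last period with revenue $2\lambda/\eta-(\lambda/\eta)^2$, where $\eta$ is small. The unit earns at most one if it is sold early, and at most one in expectation if it is kept. Thus $v^*\le1$, whereas the deterministic bound approaches two.

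### 4.2 The Policy

Fix a feasible solution of $(\mathbf C)$ and define

$$\phi_{t,i}=\frac14+\frac34\cdot\frac{y_{t,i}}{c_i}.$$

The policy marks some of the unsold units as *active* and offers only these. Initially all units are active. Let $n_{t,i}$ be the number of active units of resource $i$ at the start of period $t$. Each period has three steps.

1. Compute the targets
$$u_{t,j}=\frac34\,\delta_{t,j}\,\frac{n_{t,i}}{c_i\phi_{t,i}},\qquad j\in N_i .$$
2. Set $\lambda_{t,j}=u_{t,j}$ if $(p_t-Q_tu_t)_j>0$, and close product $j$ otherwise. Post the corresponding prices. A sale on resource $i$ takes one of its active units, chosen uniformly at random.
3. For each $i$ with $n_{t,i}\geq1$, let $q_i=(A\lambda_t)_i/n_{t,i}$. Each remaining active unit of resource $i$ stays active, independently, with probability
$$\kappa_i=\frac{\phi_{t+1,i}}{\phi_{t,i}(1-q_i)} .$$

Step 3 is well defined, because (3) gives

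$$q_i\le\frac{3(A\delta_t)_i}{4c_i\phi_{t,i}}=1-\frac{\phi_{t+1,i}}{\phi_{t,i}}<1 .$$

**Proposition 3.** *For parallel resources under Assumption 1, the policy is feasible and earns at least $\frac34(p_t^\top\delta_t-\sigma_t)$ in expectation in every period $t$. Consequently,*

$$\tfrac34z^C\le v^*\le z^A\le z^C .$$

*Proof.* Since $0\le\lambda_t\le u_t$ and $Q_t\ge0$, each open product has price at least $(p_t-Q_tu_t)_j>0$. It also has an active unit, so the decision is feasible. Each closed product contributes a nonpositive term to $R_t(u_t)=\sum_ju_{t,j}(p_t-Q_tu_t)_j$. Hence $R_t(\lambda_t)\ge R_t(u_t)$, and it suffices to bound $\mathbb ER_t(u_t)$.

Condition on the history before period $t$. An active unit of resource $i$ is sold with probability $q_i$. It is therefore active in the next period with probability $(1-q_i)\kappa_i=\phi_{t+1,i}/\phi_{t,i}$. Now take two distinct active units, of resources $i$ and $k$, where $i=k$ is allowed. At most one unit is sold, so both stay active with probability

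$$(1-q_i-q_k)\kappa_i\kappa_k\le\frac{\phi_{t+1,i}}{\phi_{t,i}}\cdot\frac{\phi_{t+1,k}}{\phi_{t,k}} .$$

By induction, a unit of resource $i$ is active in period $t$ with probability $\phi_{t,i}$, and two distinct units are both active with probability at most $\phi_{t,i}\phi_{t,k}$. Dropping the index $t$, we obtain

$$\mathbb En_i=c_i\phi_i,\qquad\mathbb E[n_in_k]\le c_i\phi_i\,c_k\phi_k\quad(i\ne k),\qquad\mathbb En_i^2\le(c_i\phi_i)^2+c_i\phi_i(1-\phi_i).$$

Thus $\mathbb E[p^\top u]=\frac34p^\top\delta$. Because $Q$ and $\delta$ are nonnegative,

$$\mathbb E[u^\top Qu]\le\frac9{16}\left[\delta^\top Q\delta+\sum_i\frac{1-\phi_i}{c_i\phi_i}(\delta^i)^\top Q^i\delta^i\right].\tag{7}$$

By (6), $(\delta^i)^\top Q^i\delta^i\le s_iy_i$. With $a=y_i/c_i\in[0,1]$, we have

$$\frac{1-\phi_i}{c_i\phi_i}\,y_i=\frac{3a(1-a)}{1+3a}\le\frac13,\tag{8}$$

since the last inequality is equivalent to $(3a-1)^2\ge0$. Substituting (4), (5) and (8) into (7) yields

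$$\mathbb E[u^\top Qu]\le\tfrac9{16}\left(\sigma+\tfrac13\sigma\right)=\tfrac34\sigma .$$

This proves the bound for each period. The chain of inequalities follows from Proposition 2. ■

The proposition holds for any feasible solution, so a nearly optimal solution of $(\mathbf C)$ gives a guarantee of nearly 3/4. It also shows that $(\mathbf C)$ approximates the NP-hard value $z^A$ within a factor of 4/3.

## 5. Tightness of the Factor 4/3

Inequality (8) is tight when one third of the capacity remains. Section 5.1 builds instances around this observation. Section 5.2 applies them to the affine ALP, and Section 5.3 to general compact relaxations.

Given an instance, each policy has a vector $\rho\in\mathbb R^T$ of expected period revenues. For $w\ge0$, let $v^*(w)$ be the largest value of $w^\top\rho$ over all policies. When $w>0$, this is the optimal revenue of the instance with data $(w_tp_t,w_tQ_t)$. That instance has the same decisions, with period-$t$ prices multiplied by $w_t$, and it also satisfies Assumption 1.

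### 5.1 A Family of Instances

Fix integers $g\ge2$ and $M\ge3g$. Instance $\mathcal I(g,M)$ has $M$ unit-capacity resources, each with one product. A *tuple* is an ordered list of $3g$ distinct resources, read as three *groups* of $g$. The horizon has two phases.

In the first phase, each resource has its own block of $M$ periods. During the block only its product has demand, with revenue $\lambda(1-\lambda)$.

In the second phase, each tuple has one period in which only its products have demand. The revenue is $G(\lambda/\eta)$, where $\eta=M^{-3g-1}$ and

$$G(u)=2\sum_ju_j-(g+1)\sum_ju_j^2-2(U_1U_2+U_1U_3+U_2U_3).$$

Here $U_l$ is the sum of $u$ over group $l$. The slope matrix of $G$ is $(g+1)I$ plus the adjacency matrix of a complete tripartite graph, whose least eigenvalue is $-g$. It is therefore positive definite. The total sale probability in such a period is at most $6\eta$. Hence Assumption 1 holds, and $T\le M^2+M^{3g}$.

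For $x\in\{0,1\}^{3g}$, let $f(x)$ be the maximum of $G(u)$ over $u\ge0$ supported on $x$. The function $f$ is nondecreasing. By the first order conditions, every open product has price $1/\eta$ at the maximizer, so the maximizer is a feasible decision. If a whole group is available, setting $u_j=1/(g+1)$ on that group shows that $f(x)\ge g/(g+1)$.

Let $S$ be a set of at least $3g$ resources, and let $H$ be a nonempty set of tuples within $S$. The *weights of $(S,H)$* are $3/(4|S|)$ in the blocks of the resources in $S$, $1/|H|$ in the periods of the tuples in $H$, and zero elsewhere. For $x\in\{0,1\}^S$ with average coordinate $\bar x$, define

$$\operatorname{val}_H(x)=\frac34(1-\bar x)+\frac1{|H|}\sum_{e\in H}f(x_e).$$

**Lemma 1.** *(i) The weights $w$ of $(S,H)$ satisfy $v^*(w)\le\max_x\operatorname{val}_H(x)$.*

*(ii) We have $0\le f\le1$. For every $x\in\{0,1\}^S$ and a uniformly random tuple $e$ within $S$,*

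$$\tfrac34(1-\bar x)+\mathbb Ef(x_e)\le\tfrac98+\tfrac23g^{-1/2}.$$

*Proof.* (i) Condition on the stock $x$ left after the first phase. Each unit sold so far fetched a price of at most one. Because $f$ is nondecreasing, the period of tuple $e$ yields at most $f(x_e)$ in expectation.

(ii) Let $a_l$ be the available fraction of group $l$, let $a=\max_la_l$, and let $U=U_1+U_2+U_3$. If $a>0$, two applications of the Cauchy–Schwarz inequality give

$$G(u)\le2U-U^2-\Big(\frac1a-1\Big)\sum_lU_l^2\le2U-\frac{1+2a}{3a}U^2 .$$

Therefore

$$f\le\frac{3a}{1+2a}\le\min\Big\{1,\ \frac38+\frac34a\Big\},$$

and this also holds for $a=0$. For a random tuple, each $a_l$ has mean $\bar x$ and variance at most $1/(4g)$. Hence

$$\mathbb Ea\le\bar x+\Big(\sum_l\operatorname{Var}a_l\Big)^{1/2}\le\bar x+\sqrt{3/(4g)},$$

and the claim follows. ■

### 5.2 The Affine Approximation

**Proposition 4.** *Over instances with parallel resources that satisfy Assumption 1,*

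$$\sup\frac{z^A}{v^*}=\sup\frac{z^C}{v^*}=\frac43 .$$

*The suprema are approached with unit capacities and one product per resource.*

*Proof.* Proposition 3 gives the upper bounds. For the lower bound, rescale $\mathcal I(g,M)$ by the weights of $(S,H)$, where $S$ contains all resources and $H$ all tuples. These weights are positive. Lemma 1 gives $v^*\le\frac98+g^{-1/2}$.

We construct a solution of $(\mathbf D)^A$ in which every expected stock stays at least $1/3$. In each period of its block, sell a resource with unconditional probability $(2/3-1/M)/M$. Conditional on availability, this requires a sale probability of at most $2/M$. As $M\to\infty$, the weighted revenue of the first phase tends to $\frac34\cdot\frac23=\frac12$.

In the period of a tuple, choose one of its three groups uniformly at random. Make that group available and sell each of its products with probability $\eta/(g+1)$. This makes each resource available with probability at most $1/3$. We can therefore match the required expected stocks by also making resources available without selling them. The whole second phase consumes at most $\eta M^{3g}=1/M$ of each resource, so the expected stocks do stay at least $1/3$. The weighted revenue of this phase is $g/(g+1)$.

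Letting $M\to\infty$ and then $g\to\infty$ gives the ratio $(3/2)/(9/8)=4/3$. ■

With unit capacities, every separable function is affine. The separable piecewise linear ALP therefore has the same worst-case ratio.

These instances are not gross substitutes. For that subclass we obtain only a weaker lower bound. Replace tuples by pairs, replace $G$ by $2(u_1+u_2)-(u_1+u_2)^2-\epsilon\|u\|^2$, and replace the weight $3/4$ by $a=2\sqrt2-2$. The ALP can keep each unit with probability $1/2$ and make one member of each pair available, which earns $1+a/2$ in the limit. A policy that sells a fraction $s$ of the units early earns at most $as+1-s^2\le1+a^2/4$ in the limit. Thus the worst-case ratio for gross substitutes lies between $(1+\sqrt2)/2\approx1.207$ and $4/3$. The reciprocal of the lower constant is familiar from facility location (Ageev and Sviridenko 1999).

### 5.3 General Compact Relaxations

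A *relaxation* of an instance is a set $\mathcal K\subseteq\mathbb R^T$ that contains the period revenue vector of every policy. It has *ratio* $\gamma$ if

$$\sup_{\rho\in\mathcal K}w^\top\rho\le\gamma\,v^*(w)\qquad\text{for all }w>0 .\tag{9}$$

The constraints defining $\mathcal K$ may depend on the instance in any way, but the price scales $w$ enter only the objective. The deterministic formulation, the SOCP of Ke et al. (2019), and the dual ALP for any fixed basis functions are all relaxations in this sense.

A relaxation has *size* $D$ if it is an affine image of a set

$$\{\xi=(\xi_1,\dots,\xi_D):\ \xi\text{ satisfies a system of linear equations, and }\xi_l\in C_l\text{ for all }l\},$$

where each $C_l\subseteq\mathbb R^3$ is convex. A second order cone of dimension $k$ can be written with $O(k)$ three-dimensional cones. Hence polynomial-size linear, second order cone and exponential cone programs all have polynomial size in this sense.

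By the proofs of Propositions 2 and 3, the vectors $(p_t^\top\delta_t-\sigma_t)_t$ arising from $(\mathbf C)$ form a relaxation of size $O(T(m+n))$ and ratio 4/3. The next result, proved in Appendix A, shows that polynomial size allows nothing better.

**Proposition 5.** *For every $\gamma\in[1,4/3)$ there is a $g$ with the following property. For every positive integer $k$ and all sufficiently large $M$, every relaxation of $\mathcal I(g,M)$ with ratio $\gamma$ has size greater than $M^k$.*

For fixed $g$, the instances $\mathcal I(g,M)$ have size polynomial in $M$. In particular, richer basis functions cannot improve on 4/3 over this demand class as long as the dual ALP reduces to a compact SOCP of the above form.

## 6. Conclusion

Cross-price effects destroy the exact reduction of the affine ALP to a compact SOCP. For parallel resources under Assumption 1, this costs nothing in the worst case. A compact SOCP has the same ratio 4/3 as the ALP, yields a policy that earns 3/4 of the bound, and is optimal among the compact relaxations of Section 5.3.

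Three questions remain open. First, our guarantee does not cover products that use several resources, because a joint sale breaks the negative correlation used in Proposition 3. Second, we have not determined the exact ratio for gross substitutes. Third, Proposition 5 does not apply to semidefinite programs with large blocks, which may do better. We have also not tested the policy numerically. It withholds units to protect against the worst case and may be conservative on typical instances.

## Appendix A. Proof of Proposition 5

Call a function on $\{0,1\}^{m_0}$ *$d$-local* if it is a sum of nonnegative functions, each depending on at most $d$ coordinates. These functions form a finitely generated cone, which is therefore closed. Lemma 2 shows that a small relaxation produces a local certificate for its bound. Lemma 3 shows that local certificates are weak.

Let $H$ be a nonempty set of tuples within $\{1,\dots,m_0\}$. For an ordered list $S$ of $m_0$ distinct resources of $\mathcal I(g,M)$, place a copy of $H$ on $S$, and let $w^S$ be the resulting weights.

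**Lemma 2.** *Fix $g$, $H$, $\beta>0$ and a positive integer $k$. Suppose that, for infinitely many $M$, the instance $\mathcal I(g,M)$ has a relaxation $\mathcal K$ of size $D\le M^k$ with $(w^S)^\top\rho\le\beta$ for all $S$ and all $\rho\in\mathcal K$. Then $\beta-\operatorname{val}_H$ is $(5k+4)$-local.*

*Proof.* Limits are taken along these values of $M$. Expectations refer to a uniformly random $x\in\{0,1\}^M$.

(1) *A policy for each $x$.* In the first phase, close resource $i$ if $x_i=1$. Otherwise, offer it with sale probability $M^{-1/2}$ throughout its block, until it sells. In the period of tuple $e$, use the maximizer defining $f(x_e)$ if the second phase has had no sale yet, and close all products otherwise.

Block $i$ earns $(1-x_i)(1-o(1))$. The probability of any sale in the second phase is at most $6/M$. Hence the revenue vector $\rho(x)\geq 0$ of this policy satisfies

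$$(w^S)^\top\rho(x)=\operatorname{val}_H(x_S)+o(1),$$

uniformly in $S$ and $x$. Choose a feasible point $\xi(x)$ that maps to $\rho(x)$.

(2) *Duality.* Let $P_l\subseteq C_l$ be the convex hull of the finitely many points $\xi_l(x)$. Replacing each $C_l$ by $P_l$ turns the maximization of $(w^S)^\top\rho$ into a feasible linear program with value at most $\beta$. Dualize its equations with optimal multipliers. The Lagrangian is a sum of affine functions $\psi_l(\xi_l)$ with $\sum_l\max_{P_l}\psi_l\le\beta$. Subtracting each $\psi_l$ from its maximum and distributing the remaining slack gives

$$\beta-(w^S)^\top\rho(x)=\sum_{l=1}^Dh_{S,l}(x).$$

Each $h_{S,l}$ is nonnegative and is an affine function of $\xi_l(x)$. The left side is at most $\beta$, so $h_{S,l}\le\beta$.

(3) *A small family of functions.* For fixed $l$, the functions $h_{S,l}$ lie in a vector space of dimension at most four. By the usual volume argument, a maximal $M^{-k-1}$-separated subset of them in the supremum norm has at most $(1+2\beta M^{k+1})^4$ members. The union of these subsets over $l$ is a family $\mathcal Q$ of $O(M^{5k+4})$ functions with values in $[0,\beta]$. For every $S$ there are $q_{S,l}\in\mathcal Q$ such that

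$$\beta-\operatorname{val}_H(x_S)=\sum_{l=1}^Dq_{S,l}(x)+o(1)\tag{10}$$

uniformly. Call $q$ *negligible* if $\mathbb Eq\le M^{-k-1}$. The negligible terms in (10) have total $L^1$ norm at most $1/M$.

(4) *Relevant coordinates.* Let $q\in\mathcal Q$ be non-negligible, and let $\nu$ be the law with density $q/\mathbb Eq$. For a set $J$ of coordinates, let $I(J)$ be the relative entropy of the marginal $\nu_J$ with respect to the uniform law. Then $0\le I(J)\le\log(\beta M^{k+1})$.

Start with $J=\emptyset$. While some set of at most $m_0$ further coordinates increases $I$ by at least $1/\log M$, add that set to $J$. The process stops at a set $J_q$ of size $O(\log^2M)$.

For any $S$, the difference $I(J_q\cup S)-I(J_q)$ is less than $1/\log M$. This difference is the relative entropy of $\nu_{J_q\cup S}$ with respect to the product of $\nu_{J_q}$ and the uniform law on $S\setminus J_q$. Applying Pinsker's inequality and taking marginals on $S$ gives

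$$\big\|\,\mathbb E[q\mid x_S]-\mathbb E[q\mid x_{S\cap J_q}]\,\big\|_1\le\sqrt{2/\log M}\ \mathbb Eq .\tag{11}$$

(5) *Random restriction.* For a uniformly random $S$,

$$\Pr\big(|S\cap J_q|\ge5k+5\big)=O\big((\log^2M/M)^{5k+5}\big).$$

By a union bound over $\mathcal Q$, for large $M$ some $S$ meets every $J_q$ in at most $5k+4$ coordinates. Fix this $S$ and take the conditional expectation of (10) given $x_S$. Delete the negligible terms, and replace each other term $q$ by $\mathbb E[q\mid x_{S\cap J_q}]$. Since $\sum_l\mathbb Eq_{S,l}\le\beta+o(1)$, inequality (11) shows that the total $L^1$ error is $o(1)$.

Thus the fixed function $\beta-\operatorname{val}_H$ is a limit of $(5k+4)$-local functions, and so it is itself $(5k+4)$-local. ■

**Lemma 3.** *For every $g\ge2$ and $d\ge3g$, there are $m_0$ and $H$ such that $\max_x\operatorname{val}_H(x)\le\frac98+g^{-1/2}$, and $\beta-\operatorname{val}_H$ is $d$-local only if $\beta\ge\frac32-\frac3g$.*

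*Proof.* Choose a positive integer $R$ such that $\epsilon:=d^2(1-1/g)^R$ satisfies $4^d\epsilon\le1/(2g)$. Paths and cycles refer to the bipartite incidence graph of resources and tuples. Their length is the number of tuples they contain.

(1) *Choice of $H$.* Draw $8gm_0$ tuples independently and uniformly. For fixed $x$, Hoeffding's inequality shows that the average of $f(x_e)$ exceeds its mean by $\frac14g^{-1/2}$ with probability at most $e^{-m_0}$. With probability tending to one as $m_0\to\infty$, this happens for none of the $2^{m_0}$ vectors $x$.

The expected number of cycles of length $j\ge2$ is at most

$$(8gm_0)^j\,m_0^j\,(3g/m_0)^{2j}=(72g^3)^j .$$

So, with probability at least $1/2$, deleting a bounded number of tuples removes all cycles of length at most $d^2R$. This changes each average by $O(1/m_0)$. By Lemma 1(ii), for large $m_0$ we obtain a set $H$ with no such cycles and with $\max\operatorname{val}_H\le\frac98+g^{-1/2}$.

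(2) *A law on trees.* Let $\pi$ be the Bernoulli law with mean $1/3$. Let $\pi_e$ be the law on tuple $e$ that sets one uniformly chosen group to one and the other two groups to zero. Its one-coordinate marginals equal $\pi$.

On a connected acyclic family of tuples, sample a root resource from $\pi$. Then move outward, sampling each tuple from $\pi_e$ conditional on its one previously sampled coordinate. An assignment has probability $\prod_e\pi_e(x_e)\prod_i\pi(x_i)^{1-\deg i}$, so the law does not depend on the root. Its restriction to a connected subfamily is the law of that subfamily, as one sees by placing the root there.

(3) *Local laws.* For a set $S$ of at most $d$ resources, let $F_S$ consist of the tuples on paths of length at most $R$ between members of $S$. Since $H$ has no short cycles, each pair has at most one such path. Thus $F_S$ has at most $d^2R$ tuples and is acyclic.

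Drop each tuple of $F_S$ independently with probability $1/g$. Sample the remaining components independently as in step (2), and sample isolated resources from $\pi$. Let $\mu_S$ be the resulting law of $x_S$.

Let $S'\subseteq S$, and use the same drops in $F_{S'}\subseteq F_S$. With probability at least $1-\epsilon$, every path in $F_S$ of length greater than $R$ between members of $S'$ loses a tuple. On this event, the surviving paths between members of $S'$ are the same in $F_S$ and $F_{S'}$. By step (2), the two conditional laws of $x_{S'}$ then agree. Hence $\mu_{S'}$ and the marginal of $\mu_S$ on $S'$ are within total variation distance $\epsilon$.

(4) *A linear functional.* On multilinear polynomials of degree at most $d$, define $\mathcal L$ by

$$\mathcal L(1)=1,\qquad \mathcal L\Big(\prod_{i\in S}x_i\Big)=\mu_S(x_i=1\text{ for all }i\in S).$$

Let $q\ge0$ depend only on $x_S$, where $|S|\le d$, and let $\bar q$ be its mean under the uniform law. It has at most $2^d$ monomials, and by Möbius inversion each coefficient has absolute value at most $2^d\bar q$. Step (3) therefore gives

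$$\mathcal L(q)\ge\mathbb E_{\mu_S}q-4^d\epsilon\,\bar q .\tag{12}$$

Suppose that $\beta-\operatorname{val}_H$ is $d$-local. Then the constant $\beta$ is a sum of nonnegative functions of at most $d$ coordinates, and the terms of $\operatorname{val}_H$ are among them. The uniform means of all these functions add up to $\beta$.

For a single resource, $\mathbb E_{\mu_{\{i\}}}(1-x_i)=2/3$. For $e\in H$ we have $F_e=\{e\}$, so

$$\mathbb E_{\mu_e}f\ge\Big(1-\frac1g\Big)\frac g{g+1}\ge1-\frac2g .$$

Applying (12) to every term yields

$$\beta\ge\frac34\cdot\frac23+1-\frac2g-\frac{\beta}{2g},$$

which implies $\beta\ge\frac32-\frac3g$. ■

*Proof of Proposition 5.* Since $\gamma<4/3$, we can choose $g$ such that

$$\beta:=\gamma\Big(\frac98+g^{-1/2}\Big)<\frac32-\frac3g .$$

Suppose that, for some $k$ and infinitely many $M$, the instance $\mathcal I(g,M)$ has a relaxation with ratio $\gamma$ and size at most $M^k$. Take $H$ from Lemma 3 with $d=\max\{3g,5k+4\}$.

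The function $v^*(w)$ is continuous, so (9) extends to all $w\ge0$. Lemma 1(i) then gives $(w^S)^\top\rho\le\beta$ for every $S$ and every $\rho$ in the relaxation. By Lemma 2, $\beta-\operatorname{val}_H$ is $d$-local. This contradicts Lemma 3. ■
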